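\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SA}{\Gamma_{\mathrm{SA}}}
\newcommand{\FSA}{\Gamma_{\mathrm{FSA}}}

\begin{document}

\title[Limits of the fractional Brunn-Minkowski inequalities]{How far the fractional Brunn-Minkowski inequalities can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear inequalities between the $n$-th roots of the volumes of subset sums of $M$ sets in $\R^n$ are studied, and those that hold in every dimension with equality for homothetic convex bodies are determined. For convex bodies, they are the non-negative combinations of the fractional Brunn-Minkowski inequalities of Bobkov, Madiman and Wang. For compact sets, they are the non-negative combinations of classical Brunn-Minkowski inequalities. Hence the conjectured extension of the fractional inequality to Borel sets fails in high dimension for every fractional partition that is not an average of partitions. The companion conjecture for Gaussian measure is shown to fail for the same fractional partitions, already on the line. In fixed dimension $n\geq 2$, an inequality for four convex bodies is proved that gains a factor $1+1/(4\sqrt n)$ over what the fractional inequalities give, and the order $n^{-1/2}$ of the gain is shown to be optimal.
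\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Write $|A|$ for the volume of a set $A\subset\R^n$. The Brunn-Minkowski inequality
\[
|A+B|^{1/n}\geq |A|^{1/n}+|B|^{1/n}
\]
was first proved for convex bodies (compact convex sets with nonempty interior), and later extended to all nonempty compact sets; see \cite{Sch}. Its Gaussian counterpart has a similar history. Ehrhard \cite{Ehr} proved it for convex sets, and Borell \cite{Bor} removed the convexity assumption twenty years later.

With more than two sets, one can compare sums that overlap. Let $[M]=\{1,\ldots,M\}$, and put $K_s=\sum_{i\in s}K_i$ for nonempty $s\subset[M]$. A {\it fractional partition} of $u\subset[M]$ is a family of weights $\beta_s\geq0$, indexed by the nonempty subsets of $u$, with $\sum_{s\ni i}\beta_s=1$ for each $i\in u$. Bobkov, Madiman and Wang \cite[Theorem 3.7]{BMW} showed that
\begin{equation}\label{eq:frac}
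|K_{[M]}|^{1/n}\geq\sum_s\beta_s|K_s|^{1/n}
\end{equation}
for convex sets $K_i$ and every fractional partition of $[M]$, and deduced a monotonicity property in the law of large numbers for random convex sets. They also treated the standard Gaussian measure $\gamma$ on $\R^n$. Fix weights $\lambda_i>0$ with sum 1, let $\lambda_s=\sum_{i\in s}\lambda_i$, and set
\begin{equation}\label{eq:defG}
G(s)=\lambda_s\,\Phi^{-1}\circ\gamma\bigg(\sum_{i\in s}\frac{\lambda_i}{\lambda_s}K_i\bigg),
\end{equation}
where $\Phi$ is the standard normal distribution function. Then \cite[Theorem 3.8]{BMW} gives
\begin{equation}\label{eq:gfrac}
G([M])\geq\sum_s\beta_s\,G(s)
\end{equation}
for convex sets of positive volume. Both \eqref{eq:frac} and \eqref{eq:gfrac} were conjectured in \cite{BMW} to extend to Borel sets.

The first conjecture has received much attention. Fradelizi, Madiman, Marsiglietti and Zvavitch \cite{FMMZ} disproved it for $n\geq12$, and Fradelizi, L\'angi and Zvavitch \cite{FLZ} did so for $n\geq7$. These counterexamples are for the fractional partition that uses the sets of size $M-1$, and they are built from convex sets lying in complementary subspaces. Barthe and Madiman \cite{BM} proved the conjecture for compact subsets of the line, and showed that \eqref{eq:frac} without the exponents $1/n$ holds for compact sets in every dimension (see Meyer \cite{Mey} for equality cases). Following work of Madiman and Ghassemi \cite{MG} on entropy powers, they posed the problem of finding all constraints on the volumes of subset sums, and solved it for $M=2$. We know of no earlier result on the Gaussian conjecture.

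This leaves two natural questions. Is there any fractional partition for which either conjecture adds something to the classical inequality? And for convex sets, are there inequalities of the same kind that \eqref{eq:frac} misses? To make these precise, consider a linear form $L(v)=\sum_s c_s v(s)$ on real functions $v$ of the nonempty subsets of $[M]$, with norm $\|L\|=\sum_s|c_s|$. We say that $L$ {\it holds} for the sets $K_1,\ldots,K_M\subset\R^n$ if
\[
\sum_s c_s|K_s|^{1/n}\geq0 .
\]
We call $L$ {\it tight} if this is an equality for homothetic convex bodies, that is, if $\sum_{s\ni i}c_s=0$ for every $i$. Examples are the {\it classical forms}
\[
v(r\cup s)-v(r)-v(s),\qquad r\cap s=\emptyset,
\]
and the {\it fractional forms}
\[
v(u)-\sum_s\beta_s v(s),\qquad \beta\text{ a fractional partition of }u .
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $L$ be tight.
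\begin{enumerate}
\item If $L$ holds for all convex bodies in $\R^n$, then there is a non-negative combination $L'$ of fractional forms with
\[
\|L-L'\|\leq\frac{4M^{5/2}}{\sqrt n}\,\|L\| .
\]
Moreover, $L$ holds for convex bodies in all dimensions if and only if it is a non-negative combination of fractional forms.
\item $L$ holds for nonempty compact sets in all dimensions if and only if it is a non-negative combination of classical forms.
\end{enumerate}
\end{thm}

The examples behind the second part are symmetric, star-shaped, and as close to a cube as one likes, so no dimension-free assumption of closeness to a convex body can rescue the conjecture.

Call $\beta$ an {\it average of partitions} if it is a convex combination of indicator functions of partitions of $[M]$. For such $\beta$, the inequalities \eqref{eq:frac} and \eqref{eq:gfrac} follow by averaging their classical versions. It turns out that the conjectures survive in no other case.

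\begin{thm}\label{thm:beta}
Let $\beta$ be a fractional partition of $[M]$ that is not an average of partitions. Then \eqref{eq:frac} fails for some compact sets in every sufficiently high dimension, and \eqref{eq:gfrac} fails for some compact sets of positive volume in every dimension $n\geq1$, whatever the positive weights $\lambda_i$.
\end{thm}

The first part of Theorem~\ref{thm:main} leaves room for an improvement of order $n^{-1/2}$ in dimension $n$. An improvement of this order does exist, as soon as there are four bodies.

\begin{thm}\label{thm:cycle}
Let $K_1,\ldots,K_4$ be convex bodies in $\R^n$, $n\geq2$, and write $\delta(s)=|K_s|^{1/n}-\sum_{i\in s}|K_i|^{1/n}$. Then
\begin{equation}\label{eq:cycle}
\delta(123)+\delta(234)+\delta(341)+\delta(412)\geq\kappa\,\big[\delta(12)+\delta(23)+\delta(34)+\delta(41)\big]
\end{equation}
with $\kappa=1+\frac1{4\sqrt n}$. The inequality fails for some convex bodies in $\R^n$ if $\kappa>1+\frac1{\sqrt n-1}$. For $\kappa>1$, it is not a non-negative combination of fractional forms.
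\end{thm}

The note is organized as follows. Section~\ref{sec:cube} contains the basic construction, which shows that in high dimension the first variation of volume near a cube can imitate any minimum of finitely many linear forms.

In Section~\ref{sec:bm}, Theorems~\ref{thm:main} and~\ref{thm:beta} are proved, and all linear inequalities for the Gaussian functional \eqref{eq:defG} are found (for compact sets when $n\geq1$, and for convex bodies when $n\geq2$).

Section~\ref{sec:random} gives the corresponding result for the law of large numbers.

Section~\ref{sec:fixed} proves Theorem~\ref{thm:cycle}, and Section~\ref{sec:rmk} discusses the rate and the hypotheses in Theorem~\ref{thm:main}.

\section{A perturbation of the cube}
\label{sec:cube}

We begin with some facts about set functions. The cardinality of $s$ is written $\#s$, and its indicator vector $\one_s$. We put $v(\emptyset)=0$ and $\|v\|=\max_s|v(s)|$. A vector $a$ defines the {\it additive} function $a(s)=\sum_{i\in s}a_i$, and $L$ is tight precisely when it vanishes on all additive functions.

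\begin{definition}
$\SA$ is the cone of set functions on which all classical forms are non-negative (the superadditive functions). $\FSA$ is the cone of set functions on which all fractional forms are non-negative.
\end{definition}

\begin{lem}\label{lem:dual}
Let $\eta\geq0$. If $L(v)\geq-\eta\|v\|$ for all $v\in\FSA$, then $\|L-L'\|\leq\eta$ for some non-negative combination $L'$ of fractional forms. The same is true for $\SA$ and the classical forms.
\end{lem}

\begin{proof}
The fractional partitions of each $u$ form a polytope, so in either case the non-negative combinations form a finitely generated, hence closed, cone. Suppose this cone misses the closed ball of radius $\eta$ about $L$. Strict separation gives a $v$ on which every form in the cone is non-negative and every form in the ball is negative. The latter means $L(v)+\eta\|v\|<0$, contrary to the hypothesis.
\end{proof}

The next lemma is well known in cooperative game theory, where the elements of $\FSA$ are called totally balanced games; see Shapley and Shubik \cite{SS} and Kalai and Zemel \cite{KZ}. We recall the proof in order to bound the coefficients.

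\begin{lem}\label{lem:min}
For $v\in\FSA$ there are finitely many vectors $a^k\in\R^M$, with entries bounded in absolute value by $2\|v\|$, such that $v(s)=\min_k a^k(s)$ for all $s$.
\end{lem}

\begin{proof}
Fix a nonempty $u$. By linear programming duality, the minimum of $a(u)$ over those $a\in\R^u$ with $a(s)\geq v(s)$ for all $s\subset u$ equals the maximum of $\sum_s\beta_sv(s)$ over fractional partitions of $u$. This maximum is $v(u)$. A minimizer satisfies
\[
v(\{i\})\leq a_i\leq v(u)-v(u\setminus\{i\}),\qquad i\in u .
\]
Extend it by $a_i=2\|v\|$ for $i\notin u$. If $s\not\subset u$, then $a(s)\geq v(s\cap u)+2\|v\|\geq v(s)$. Thus $a\geq v$ everywhere, with equality at $u$. Take one such vector for each $u$.
\end{proof}

\begin{lem}\label{lem:avg}
If the fractional partition $\beta$ of $[M]$ is not an average of partitions, then $v([M])<\sum_s\beta_sv(s)$ for some $v\in\SA$.
\end{lem}

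\begin{proof}
By separation, there is a set function $w$ with $\sum_s\beta_sw(s)>\sum_{r\in\mathcal P}w(r)$ for every partition $\mathcal P$ of $[M]$. Let $v(s)$ be the maximum of $\sum_{r\in\mathcal P}w(r)$ over partitions $\mathcal P$ of $s$. Then $v\in\SA$ and $v\geq w$, so that $v([M])<\sum_s\beta_sw(s)\leq\sum_s\beta_sv(s)$.
\end{proof}

We now come to the construction. Let $Q_n=[-\frac12,\frac12]^n$. We bend two opposite facets of $Q_n$ by concave functions, so that Minkowski addition acts on these functions by supremal convolution. That is the operation by which Shapley and Shubik \cite{SS} generate totally balanced games from markets. Volume sees only the integral of the convolution, however, and not its value at a chosen point. We get around this by using functions of block averages of the coordinates. At a typical point of the cube these averages are close to 0, and yet they can be shifted by an amount of order 1 without leaving the cube.

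\begin{prop}\label{prop:cube}
Let $U:\R^m\to\R$ be a minimum of finitely many linear forms of Euclidean norm at most $\Lambda$. Let $R=\Lambda(1+2\sqrt m)$ and $n>m$. There is a function $U_n$ on $\R^m_+\setminus\{0\}$ with
\begin{equation}\label{eq:approx}
|U_n(t)-U(t)|\leq\frac{2m\Lambda}{\sqrt n}\,\|t\|_1
\end{equation}
and with the following property. For each $\eps>0$ with $\eps R<1$, there are origin-symmetric convex polytopes $K_1,\ldots,K_m$ such that $(1-\eps R)Q_n\subset K_i\subset(1+\eps R)Q_n$ and
\begin{equation}\label{eq:vol}
\bigg|\sum_it_iK_i\bigg|=\|t\|_1^{\,n-1}\big(\|t\|_1+\eps U_n(t)\big),\qquad t\in\R^m_+\setminus\{0\}.
\end{equation}
In particular, for fixed $n$ and $t$, as $\eps\to0$,
\begin{equation}\label{eq:expand}
\bigg|\sum_it_iK_i\bigg|^{1/n}=\|t\|_1+\frac\eps n\,U_n(t)+O(\eps^2).
\end{equation}
\end{prop}

\begin{proof}
Let $N=\lfloor(n-1)/m\rfloor$, so that $n\leq m(N+1)\leq2mN$. Choose disjoint blocks $B_1,\ldots,B_m\subset[n-1]$ of size $N$. Write $Q=Q_{n-1}$, and for $x\in Q$ define $Px\in\R^m$ and $f_i(x)$ by
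\[
(Px)_j=\frac4N\sum_{l\in B_j}x_l,\qquad f_i(x)=U(e_i+Px),
\]
where $e_1,\ldots,e_m$ is the standard basis. Each $f_i$ is concave and piecewise affine, and $|f_i|\leq R$. Hence
\[
K_i=\big\{(x,y)\in Q\times\R:\ -1-\eps f_i(-x)\leq2y\leq1+\eps f_i(x)\big\}
\]
is a symmetric convex polytope satisfying the stated inclusions.

We define $U_n(t)$ for $\|t\|_1=1$ and extend it by homogeneity; it suffices to check \eqref{eq:approx} and \eqref{eq:vol} for such $t$. For $x\in Q$, put
\[
F_t(x)=\max\bigg\{\sum_it_if_i(x^i):\ x^1,\ldots,x^m\in Q,\ \sum_it_ix^i=x\bigg\}.
\]
The symmetric convex body $\sum_it_iK_i$ projects onto $Q$. Its fibre over $x$ has upper endpoint $\frac12(1+\eps F_t(x))$, and by symmetry lower endpoint $-\frac12(1+\eps F_t(-x))$. So \eqref{eq:vol} holds with
\[
U_n(t)=\int_QF_t(x)\,dx,
\]
which does not depend on $\eps$. Concavity of $U$ gives $F_t(x)\leq U(t+Px)$, and then Jensen's inequality gives $U_n(t)\leq U(t)$.

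For the lower bound, given $x\in Q$, define $x^i$ by
\[
x^i_l=x_l+(t-e_i)_j\Big(\frac12-|x_l|\Big)\quad\text{for }l\in B_j,
\]
and $x^i_l=x_l$ for $l$ outside the blocks. Since $|(t-e_i)_j|\leq1$, we have $x^i\in Q$. Since $\sum_it_i(t-e_i)=0$, we have $\sum_it_ix^i=x$. Furthermore,
\[
(e_i+Px^i-t)_j=(Px)_j+(t-e_i)_j\,(W_j-1),\qquad W_j=\frac4N\sum_{l\in B_j}\Big(\frac12-|x_l|\Big).
\]
Let $x$ be uniformly distributed on $Q$. Then $(Px)_j$ and $W_j-1$ are centered, with variances $\frac4{3N}$ and $\frac1{3N}$. They are uncorrelated, because one is odd in $x$ and the other is even. As $\|t-e_i\|_2^2\leq2$, it follows that
\[
E\,\|e_i+Px^i-t\|_2^2\leq\frac{4m+2}{3N}\leq\frac{2m}N\leq\frac{4m^2}n .
\]
Since $U$ is $\Lambda$-Lipschitz,
\[
U_n(t)\geq\sum_it_i\,E\,U(e_i+Px^i)\geq U(t)-\frac{2m\Lambda}{\sqrt n}.\qedhere
\]
\end{proof}

\section{Brunn-Minkowski inequalities}
\label{sec:bm}

The case of convex bodies follows quickly.

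\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
If $n\leq M$, one may take $L'=0$. Let $n>M$ and $v\in\FSA$. Apply Proposition~\ref{prop:cube} to $U(t)=\min_k\langle a^k,t\rangle$, with the vectors of Lemma~\ref{lem:min}; here $m=M$ and $\Lambda=2\sqrt M\|v\|$. Since $U(\one_s)=v(s)$, the set function $v_n(s)=U_n(\one_s)$ satisfies
\[
\|v_n-v\|\leq4M^{5/2}n^{-1/2}\|v\| .
\]
By \eqref{eq:expand} and tightness,
\[
0\leq\sum_sc_s|K_s|^{1/n}=\frac\eps n\,L(v_n)+O(\eps^2).
\]
Thus $L(v_n)\geq0$, and so $L(v)\geq-4M^{5/2}n^{-1/2}\|L\|\,\|v\|$. Lemma~\ref{lem:dual} now supplies $L'$.

If $L$ holds in all dimensions, then $L\geq0$ on $\FSA$, and the lemma applies with $\eta=0$. The converse is \eqref{eq:frac}, applied to subfamilies.
\end{proof}

For compact sets we use an idea from the counterexample in \cite{FMMZ}: in high dimension, the $n$-th root of the volume of a union of boundedly many convex sets is governed by the largest of them. Here each index $i$ gets one convex piece for every subset $r$ containing it. Let
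\[
\Omega=\{(i,r):\ i\in r\subset[M]\},\qquad\hat r=\{(i,r):\ i\in r\}.
\]
The sets $\hat r$ partition $\Omega$. A {\it selection on $s$} is a subset of $\Omega$ of the form $\sigma=\{(i,r_i):i\in s\}$, with exactly one pair for each $i\in s$. For such $\sigma$, the nonempty sets $r$ with $\hat r\subset\sigma$ are pairwise disjoint subsets of $s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The classical forms hold for compact sets by the Brunn-Minkowski inequality. Suppose that $L$ is tight and is not a non-negative combination of them. By Lemma~\ref{lem:dual}, $L(v)<0$ for some $v\in\SA$. Subtracting an additive function, we may assume that $v$ vanishes on singletons. Then $v\geq0$, and $v(r_1)+\cdots+v(r_p)\leq v(s)$ whenever $r_1,\ldots,r_p$ are disjoint subsets of $s$. The function
\[
U(t)=\sum_{r\neq\emptyset}v(r)\min_{\omega\in\hat r}t_\omega,\qquad t\in\R^\Omega,
\]
is therefore a minimum of finitely many linear forms, and
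\[
\max_\sigma U(\one_\sigma)=v(s).
\]
Here and below $\sigma$ runs over the selections on $s$; the maximum is attained at $\sigma=\hat s$.

Let $K_\omega\subset\R^n$, $\omega\in\Omega$, be the polytopes of Proposition~\ref{prop:cube}. Write $K_\sigma=\sum_{\omega\in\sigma}K_\omega$ and $v_n(s)=\max_\sigma U_n(\one_\sigma)$. By \eqref{eq:approx}, $v_n\to v$, so we may fix $n$ with $L(v_n)<0$. By \eqref{eq:expand},
\[
w(s):=\max_\sigma|K_\sigma|^{1/n}=\#s+\frac\eps n\,v_n(s)+O(\eps^2),
\]
so $L(w)<0$ for every sufficiently small $\eps$. Fix such an $\eps$, and use $k$-fold Cartesian powers to define
\[
A_i=\bigcup_{r\ni i}\big(K_{(i,r)}\big)^k\subset\R^{nk}.
\]
Minkowski addition distributes over unions and commutes with Cartesian powers, so $A_s=\bigcup_\sigma(K_\sigma)^k$. Hence
\[
w(s)^{nk}\leq|A_s|\leq2^{\#\Omega}\,w(s)^{nk}.
\]
It follows that $|A_s|^{1/(nk)}\to w(s)$, and $L$ fails for $A_1,\ldots,A_M$ once $k$ is large. The sets $A_i\times Q_j$ with $0<j<n$ give the same limit, so $L$ fails in every sufficiently high dimension.
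\end{proof}

\begin{remark}
The sets just constructed are symmetric and star-shaped about the origin. They lie between $1-\eps R$ and $1+\eps R$ times the unit cube, where $\eps R$ can be taken arbitrarily small at the cost of raising the dimension.
\end{remark}

We turn to Gaussian measure. For compact sets of positive volume, the function $G$ in \eqref{eq:defG} is finite. Ehrhard's inequality in Borell's form \cite{Bor} says that $G\in\SA$. For convex bodies, \eqref{eq:gfrac} applied to subfamilies says that $G\in\FSA$. Here the converse statements need neither high dimension nor tightness.

\begin{thm}\label{thm:gauss}
Fix the dimension $n$ and the weights $\lambda_i>0$.
\begin{enumerate}
\item The functions $G$ arising from compact sets of positive volume in $\R^n$ are dense in $\SA$. Consequently, $L(G)\geq0$ for all such sets if and only if $L$ is a non-negative combination of classical forms.
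\item If $n\geq2$, then $L(G)\geq0$ for all convex bodies in $\R^n$ if and only if $L$ is a non-negative combination of fractional forms.
\end{enumerate}
\end{thm}

\begin{proof}
Taking the Cartesian product of every $K_i$ with the same large centered cube changes $G$ arbitrarily little. So we may assume $n=1$ in the first part and $n=2$ in the second. Put $A_i=\lambda_iK_i$, so that $G(s)=\lambda_s\Phi^{-1}\circ\gamma(A_s/\lambda_s)$.

For the first part, we use the familiar device of separating unwanted sums by generic translations. Consider the space of $z\in\R^\Omega$ with $z(\hat r)=0$ for all $r$. For $\sigma\subset\Omega$, the form $z\mapsto z(\sigma)$ vanishes on this space only if $\one_\sigma$ is in the span of the vectors $\one_{\hat r}$, that is, only if $\sigma$ is a union of sets $\hat r$. Fix $z$ in the space with $z(\sigma)\neq0$ for all other $\sigma$. Given $v\in\SA$, $S>\|v\|$ and $T>0$, let
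\[
A_i=\bigcup_{r\ni i}\Big(Tz_{(i,r)}+\Big[-S,\frac{v(r)}{\#r}\Big]\Big).
\]
Then $A_s$ is a union of intervals, one for each selection $\sigma$ on $s$, and their lengths do not depend on $T$. If $z(\sigma)\neq0$, the interval moves off to infinity as $T\to\infty$. If $z(\sigma)=0$, then $\sigma=\bigcup_{r\in\mathcal P}\hat r$ for a partition $\mathcal P$ of $s$, and the interval is
\[
\Big[-S\,\#s,\ \sum_{r\in\mathcal P}v(r)\Big]\subset\big[-S\,\#s,\ v(s)\big],
\]
with equality for $\mathcal P=\{s\}$. Therefore
\[
\lim_{S\to\infty}\lim_{T\to\infty}\gamma(A_s/\lambda_s)=\Phi\big(v(s)/\lambda_s\big),
\]
which means that $G\to v$. The assertion about $L$ follows from Lemma~\ref{lem:dual}.

For the second part, suppose $L(G)\geq0$ for all planar convex bodies. Given $a\in\R^M$, the rectangles $A_i=[-S,a_i]\times[-S,S]$ yield $G(s)\to a(s)$ as $S\to\infty$. Applying this to $a$ and $-a$ shows that $L$ is tight.

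Now let $v\in\FSA$, and write $v(s)=\min_{k\leq p}a^k(s)$ by Lemma~\ref{lem:min}, repeating vectors so that $p\geq3$. Let $\nu_1,\ldots,\nu_p$ be the outer unit normals of a regular $p$-gon. For a large constant $C$, each polygon
\[
A_i=T\,\{x:\ \langle x,\nu_k\rangle\leq C+a^k_i\text{ for all }k\}
\]
contains the origin in its interior and has all $p$ sides. The sum $A_s$ then has the same edge normals, and support numbers $T(C\,\#s+a^k(s))$. With $y=T(C\,\#s+v(s))/\lambda_s$, the set $A_s/\lambda_s$ thus contains the centered disc of radius $y$ and lies in a half-plane $\{\langle x,\nu_k\rangle\leq y\}$. Hence
\[
1-e^{-y^2/2}\leq\gamma(A_s/\lambda_s)\leq\Phi(y).
\]
As $\Phi^{-1}(1-e^{-y^2/2})\sim y$ for $y\to\infty$, we get $G(s)/T\to C\,\#s+v(s)$ as $T\to\infty$. Tightness gives $L(v)\geq0$, and Lemma~\ref{lem:dual} applies. The converse holds because $G\in\FSA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
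By Lemma~\ref{lem:avg}, the tight form $v([M])-\sum_s\beta_sv(s)$ is negative somewhere on $\SA$. The proof of Theorem~\ref{thm:main}(2) shows that it fails for compact sets in all high dimensions. The Gaussian assertion follows from Theorem~\ref{thm:gauss}(1).
\end{proof}

\begin{remark}
The simplest Gaussian counterexample has $M=3$, $\lambda_i=\frac13$, and weight $\frac12$ on each pair. Take every $K_i$ equal to $\{-T,T\}+[-1,1]$. The average of two of these sets contains $[-1,1]$, while the Gaussian measure of the average of all three tends to 0 as $T\to\infty$. So the left side of \eqref{eq:gfrac} tends to $-\infty$ and the right side stays bounded below.
\end{remark}

\begin{remark}
Let $\beta$ give weight $1/d$ to each edge of a $d$-regular graph on $[M]$. By Edmonds' description of the perfect matching polytope \cite{Edm}, $\beta$ is an average of partitions if and only if every vertex set of odd size has at least $d$ edges leaving it. This cut condition is therefore necessary and sufficient for \eqref{eq:frac} to hold for compact sets in all dimensions. For example, it is met by every regular bipartite graph, and violated by every cubic graph with a bridge.
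\end{remark}

\section{Applications to random sets}
\label{sec:random}

Let $X_1,X_2,\ldots$ be i.i.d.\ nonempty random compact sets in $\R^n$ for which $\max_{x\in X_1}\|x\|_2$ has finite mean, and put
\[
\rho_l=E\,\bigg|\frac{X_1+\cdots+X_l}l\bigg|^{1/n}.
\]
The Brunn-Minkowski inequality gives
\begin{equation}\label{eq:super}
(j+l)\,\rho_{j+l}\geq j\rho_j+l\rho_l .
\end{equation}
For convex sets, it is shown in \cite[Theorem 4.5]{BMW} that $\rho_l$ is non-decreasing in $l$. Neither statement can be supplemented by a dimension-free linear inequality that is an equality for deterministic convex bodies.

\begin{thm}\label{thm:lln}
Let $c_1,\ldots,c_M$ be real numbers with sum $0$, and consider the inequality $\sum_lc_l\rho_l\geq0$.
\begin{enumerate}
\item It holds for i.i.d.\ random convex bodies in all dimensions if and only if it is a non-negative combination of the inequalities $\rho_k\geq\rho_{k-1}$, $2\leq k\leq M$.
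\item It holds for i.i.d.\ random compact sets in all dimensions if and only if it is a non-negative combination of the inequalities \eqref{eq:super} with $j+l\leq M$.
\end{enumerate}
\end{thm}

\begin{proof}
Only necessity needs proof. For the first part, summation by parts reduces the claim to $\sum_{l\geq k}c_l\geq0$ for $2\leq k\leq M$. Fix $k$, let $m\geq M$, and define on $\R^m$
\[
U(t)=\min\bigg\{\sum_it_i,\ \min_{\#u=k-1}k\sum_{i\notin u}t_i\bigg\}.
\]
On $\R^m_+$ we have $0\leq U(t)\leq\|t\|_1$. If $\#s=l$, then $U(\one_s)=0$ for $l<k$, and $U(\one_s)=\min\{l,k(l-k+1)\}=l$ for $l\geq k$.

Draw the $X_j$ by choosing indices uniformly among the $m$ polytopes of Proposition~\ref{prop:cube}, and let $t^{(l)}$ record how often each index occurs in the first $l$ draws. By convexity and \eqref{eq:expand},
\[
\rho_l=1+\frac\eps{nl}\,E\,U_n(t^{(l)})+O(\eps^2).
\]
Letting $\eps\to0$ and then $n\to\infty$, we obtain $\sum_lc_l\,E\,U(t^{(l)})/l\geq0$. As $m\to\infty$, the indices drawn are distinct with probability tending to 1. So $E\,U(t^{(l)})/l$ tends to 1 for $l\geq k$ and to 0 for $l<k$, which proves the claim.

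For the second part, by Farkas' lemma it is enough to show that $\sum_lc_lb_l/l\geq0$ whenever $b_{j+l}\geq b_j+b_l$ for $j+l\leq M$. Subtracting $lb_1$ from $b_l$, we may assume that $b_1=0$, so that all $b_l\geq0$. Use the index set $\{(i,j):1\leq i\leq j\leq M\}$ and the function
\[
U(t)=\sum_jb_j\min_{i\leq j}t_{(i,j)}.
\]
If $t$ has non-negative integer entries with sum $l\leq M$, then $\sum_jj\min_{i\leq j}t_{(i,j)}\leq l$, and superadditivity gives $U(t)\leq b_l$. Equality holds when $t$ is the indicator of $\{(i,l):i\leq l\}$.

Let $K_\omega$ be the polytopes of Proposition~\ref{prop:cube}, and let every $X_j$ be the deterministic set $\bigcup_\omega(K_\omega)^k\subset\R^{nk}$. Its $l$-fold Minkowski sum is the union of the sets $(\sum_\omega t_\omega K_\omega)^k$ over the vectors $t$ just described. As in Section~\ref{sec:bm},
\[
\lim_{k\to\infty}\rho_l=1+\frac\eps{nl}\max_tU_n(t)+O(\eps^2).
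\]
Letting $\eps\to0$ and then $n\to\infty$ gives $\sum_lc_lb_l/l\geq0$.
\end{proof}

\section{An improvement in fixed dimension}
\label{sec:fixed}

The functions $U$ used above have corners. In fixed dimension, volume cannot imitate a corner perfectly, and this is the source of Theorem~\ref{thm:cycle}.

Let $K,K'$ be convex bodies in $\R^n$, $n\geq2$. By Minkowski's theorem,
\[
f(x):=|xK+K'|=\sum_{k=0}^n\binom nkV_kx^k,\qquad x\geq0,
\]
where the mixed volumes $V_k$ are positive. The Alexandrov-Fenchel inequality says that $V_k^2\geq V_{k-1}V_{k+1}$; see \cite{Sch}. Conversely, Shephard \cite{She} showed that every positive sequence $V_0,\ldots,V_n$ with this property arises from two convex bodies in $\R^n$.

The Brunn-Minkowski inequality amounts to the non-negativity of $w=-(f^{1/n})''$. The following lemma shows that $w$ also cannot concentrate in a window of logarithmic width much smaller than $n^{-1/2}$.

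\begin{lem}\label{lem:curv}
Either $w$ vanishes identically, or $w>0$ on $(0,\infty)$ and the function $y\mapsto\log w(e^y)+ny^2/4$ is convex on $\R$.
\end{lem}

\begin{proof}
With $b_k=\binom{n-1}k$, set
\[
p=\frac{f'}n=\sum_{k=0}^{n-1}b_kV_{k+1}x^k,\qquad q=f-xp=\sum_{k=0}^{n-1}b_kV_kx^k .
\]
Since $q'=(n-1)p-xp'$, we have $pq'-p'q=(n-1)p^2-fp'$. Differentiating $(f^{1/n})'=f^{1/n-1}p$ then gives
\[
w=f^{1/n-2}\,(pq'-p'q).
\]
Now
\[
pq'-p'q=\sum_{j<k}b_jb_k(k-j)\,(V_{j+1}V_k-V_jV_{k+1})\,x^{j+k-1},
\]
and all coefficients here are non-negative because $V_{k+1}/V_k$ is non-increasing. Unless this polynomial is zero, it is positive for $x=e^y$, and its logarithm is convex in $y$ by H\"older's inequality.

Next, $\frac d{dy}\log f(e^y)=n\alpha$ with $\alpha=xp/(xp+q)$, and
\[
\frac{d\alpha}{dy}=\alpha(1-\alpha)-\frac{x^2(pq'-p'q)}{f^2}\leq\frac14 .
\]
Thus the second derivative of $\log w(e^y)$ is at least $-(2-\frac1n)\frac n4\geq-\frac n2$.
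\end{proof}

For $a,b>0$, write
\[
D(a,b)=|aK+bK'|^{1/n}-a|K|^{1/n}-b|K'|^{1/n}.
\]
The Brunn-Minkowski inequality gives $D(2,1)+D(1,2)\geq2D(1,1)$, and the lemma allows us to do better.

\begin{prop}\label{prop:two}
For any convex bodies $K,K'$ in $\R^n$, $n\geq 2$,
\[
D(2,1)+D(1,2)\geq\Big(2+\frac1{2\sqrt n}\Big)D(1,1).
\]
\end{prop}

\begin{proof}
The concave function $f^{1/n}$ equals $|K'|^{1/n}$ at 0, and its derivative decreases to $|K|^{1/n}$ at infinity. Integrating twice and using homogeneity, we find
\[
D(a,b)=\int_0^\infty\min\{a,bx\}\,w(x)\,dx .
\]
We may assume that $w$ is not identically zero. Put $\theta(y)=\min\{1,e^y-1\}$ for $y\geq0$. Considering $x\geq1$ and $x\leq1$ separately, one checks that
\[
\min\{2,x\}+\min\{1,2x\}-2\min\{1,x\}=\min\{1,x\}\,\theta(|\log x|).
\]
By Lemma~\ref{lem:curv}, the function $h(y)=e^{3y/2+ny^2/4}\,w(e^y)$ is log-convex, hence convex. So $H(y)=h(y)+h(-y)$ is non-decreasing for $y\geq0$. The substitution $x=e^y$ gives
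\begin{align*}
D(1,1)&=\int_0^\infty H(y)\,e^{-y/2-ny^2/4}\,dy,\\
D(2,1)+D(1,2)-2D(1,1)&=\int_0^\infty\theta(y)H(y)\,e^{-y/2-ny^2/4}\,dy .
\end{align*}
Let $Y$ have density proportional to $e^{-y/2-ny^2/4}$ on $(0,\infty)$. Since $\theta$ and $H$ are both non-decreasing, Chebyshev's association inequality shows that the second integral is at least $E\,\theta(Y)$ times the first.

It remains to bound $E\,\theta(Y)$. Substituting $z=y\sqrt n$ and applying Jensen's inequality for the exponential distribution, we get
\[
\sqrt n\int_0^\infty e^{-y/2-ny^2/4}\,dy\geq\int_0^\infty e^{z/2-z^2/4}\,e^{-z}\,dz\geq e^{\frac12-\frac24}=1 .
\]
So the density of $Y$ is at most $\sqrt n$. As $\theta(y)\geq\min\{1,y\}$,
\[
E\,\theta(Y)\geq\int_0^1\Pr\{Y>y\}\,dy\geq\int_0^{1/\sqrt n}(1-y\sqrt n)\,dy=\frac1{2\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Read indices modulo 4, and let $D_i$ be the function $D$ for the pair $(K_i,K_{i+1})$. By convexity,
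\[
2(K_{i-1}+K_i+K_{i+1})=(2K_{i-1}+K_i)+(K_i+2K_{i+1}),
\]
so the Brunn-Minkowski inequality yields
\[
2\,\delta(\{i-1,i,i+1\})\geq D_{i-1}(2,1)+D_i(1,2).
\]
Sum over $i$ and apply Proposition~\ref{prop:two} to each $D_i$. Since $D_i(1,1)=\delta(\{i,i+1\})$, this proves \eqref{eq:cycle} with $\kappa=1+\frac1{4\sqrt n}$.

For the second assertion, use Shephard's theorem to choose $K,K'$ with $V_k=\exp(\eps\min\{k,n-k\})$. If $B$ is binomial with parameters $n$ and $a/(a+b)$, then $|aK+bK'|=(a+b)^nE\,V_B$. Since $V_0=V_n=1$,
\[
D(a,b)=\frac{\eps(a+b)}n\,E\min\{B,n-B\}+O(\eps^2).
\]
By Jensen's inequality, $D(2,1)$ and $D(1,2)$ are at most $\eps+O(\eps^2)$. When $a=b$, we have $E|B-n/2|\leq\sqrt n/2$, so that $D(1,1)\geq\eps(1-n^{-1/2})+O(\eps^2)$. Take $K_1=K_3=K$ and $K_2=K_4=K'$, and let $\eps\to0$. Then \eqref{eq:cycle} forces $\kappa\leq(1-n^{-1/2})^{-1}=1+\frac1{\sqrt n-1}$.

Finally, the set function
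\begin{equation}\label{eq:glove}
v_0(s)=\min\big\{\#(s\cap\{1,3\}),\ \#(s\cap\{2,4\})\big\}
\end{equation}
is a minimum of additive functions, and so lies in $\FSA$. The linear form given by the left side of \eqref{eq:cycle} minus the right side takes the value $4-4\kappa$ at $v_0$, which is negative for $\kappa>1$.
\end{proof}

\section{Remarks on the sharpness of Theorem~\ref{thm:main}}
\label{sec:rmk}

The rate $n^{-1/2}$ in Theorem~\ref{thm:main}(1) is optimal for every fixed $M\geq4$. Indeed, let $L$ be the form of \eqref{eq:cycle} with $\kappa=1+\frac1{4\sqrt n}$. It is tight, it holds for convex bodies in $\R^n$, and $\|L\|=16-4\kappa\leq12$. The function \eqref{eq:glove} has $\|v_0\|=2$ and $L(v_0)=-n^{-1/2}$. Hence every non-negative combination $L'$ of fractional forms satisfies
\[
\|L-L'\|\geq\frac1{2\sqrt n}\geq\frac{\|L\|}{24\sqrt n}.
\]

Tightness cannot be omitted from Theorem~\ref{thm:main}(1). Fradelizi, Madiman and Zvavitch \cite{FMZ} proved that $|A|\,|A+B+C|\leq\varphi^n|A+B|\,|A+C|$ for convex bodies in $\R^n$, where $\varphi=(1+\sqrt5)/2$. For four convex bodies, write $v(s)=|K_s|^{1/n}$ and
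\[
a=v(12)+v(34),\qquad b=2v(23),\qquad S=v(123)+v(234).
\]
Then $a,b\leq S$ and $a\leq v(1234)$. Taking $A=K_2+K_3$, $B=K_1$ and $C=K_4$ gives $ab\leq2\varphi\,v(123)\,v(234)\leq\varphi S^2/2$. Since $(S-a)(S-b)\geq0$, we obtain the dimension-free linear inequality
\[
a+b\leq(1+\varphi/2)\,S .
\]
It is violated by $v_0$, for which $a=b=S=2$, so it does not follow from the fractional inequalities.

Linearity, on the other hand, is no restriction to first order. Let $\Psi$ be a function on the space of set functions that vanishes and is differentiable at the point $s\mapsto\#s$. If $\Psi$ is non-negative at $s\mapsto|K_s|^{1/n}$ for convex bodies in all dimensions, then \eqref{eq:expand} and \eqref{eq:approx} show, as before, that its differential at that point is non-negative on $\FSA$. The differential is therefore a non-negative combination of fractional forms.

Finally, the examples for Theorem~\ref{thm:main}(2) need a large dimension, which depends on $L$. They say nothing about the smallest dimension in which \eqref{eq:frac} fails for a given fractional partition.

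\end{document}
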